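# The limits of welfare functions for two-sided fairness in rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a recommender system can guarantee to users and items when it ranks by maximizing a welfare function. In non-reciprocal recommendation, we compare the users' generalized Lorenz curve to that of the user-optimal ranking, and the items' curve to that of the uniformly random ranking. There is always a Lorenz-efficient ranking that attains a share $\gamma$ of the item benchmark and $1-\gamma$ of the user benchmark. We prove that welfare functions fixed independently of the preferences fall short of this. As the number $n$ of users grows and lists become short relative to the catalog, their best worst-case user share is asymptotically $(1-\gamma)/(2-\gamma)$ when items value exposure, and $(1-\gamma)/(1-\gamma+\gamma n)$ when items have arbitrary preferences over users. The best share common to both sides thus drops from $1/2$ to $(3-\sqrt5)/2$ and to $1/\sqrt n$, respectively. The impossibility holds for every upper semicontinuous function of the utility profile when there is one slot. With several slots, it holds for every such function that weakly prefers more equal item utilities. The logarithmic welfare function of Do et al. (2021) attains both bounds.

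## 1 Introduction

A recommender system distributes two things at once: useful content to its users, and attention to the producers of that content. When users agree on which items are best, any attention reserved for the other items has a cost, and the system decides which users pay it.

Do, Corbett-Davies, Atif and Usunier [1] proposed to evaluate this decision with generalized Lorenz curves, which record the total utility of the $k$ worst-off users, or items, for every $k$. They showed that a three-parameter family of concave welfare functions produces *Lorenz-efficient* rankings, whose two curves cannot be improved together. Do and Usunier [2] observed that this family misses some Lorenz-efficient rankings, and showed that generalized Gini functions reach all of them for suitable weights.

These results leave two questions open. First, an undominated curve can still be low, so Lorenz efficiency does not say how much either side receives. Second, the weights that reach a desirable ranking may depend on the preferences. It is therefore unclear whether a better choice of welfare function would give a better guarantee.

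In this paper, we answer both questions for large markets with short lists. We ask for a share $\gamma$ of the item curve of the uniform ranking and a share $c$ of the user curve of the user-optimal ranking, at every point of both curves. The asymptotically optimal worst-case values are as follows.

| Ranking rule | Best $c$ for a given $\gamma$ | Best $c=\gamma$ |
|---|---|---|
| Best Lorenz-efficient rule | $1-\gamma$ | $1/2$ |
| Best welfare function, items value exposure | $\dfrac{1-\gamma}{2-\gamma}$ | $\dfrac{3-\sqrt5}{2}\approx0.382$ |
| Best welfare function, arbitrary item preferences | $\dfrac{1-\gamma}{1-\gamma+\gamma n}$ | $1/\sqrt n$ |

Our main result is the impossibility half of the last two rows. It concerns objectives that are fixed before the preferences are seen and that depend only on the utility profile. With one slot, it needs no concavity, monotonicity, symmetry or additivity. With several slots, it needs a weak preference for more equal item utilities. We show that the logarithmic member of the family of [1] matches the bound. Thus no other objective in this class improves asymptotically on its guarantee, whereas tossing a coin between the two benchmark rankings does.

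The loss also occurs when the two sides have almost no conflict. A welfare function in this class that guarantees even a small amount of exposure loses about half of some point of the user curve, on a problem where the *uniformly random* ranking is nearly ideal for everyone.

Section 2 gives the framework and the positive results. Section 3 gives the lower bound. Section 4 treats parameters tuned on the data and guarantees for individual users, and Section 5 discusses related work. The proofs are in the appendices.

## 2 Two-sided guarantees via Lorenz curves

### 2.1 Formal framework

**Terminology and notation.** We use the position-based model of [1], with $n\ge2$ users and $m\ge2$ items. There are $K$ slots, with weights $v_1\ge\dots\ge v_K>0$ that sum to $1$, and $v_k=0$ for $k>K$. A *ranking* $P$ assigns to each user $i$ a random permutation $\sigma_i$, where $\sigma_i(j)$ is the rank of item $j$. The exposure of $j$ to $i$ is $x_{ij}=\mathbb E[v_{\sigma_i(j)}]$, so $\sum_jx_{ij}=1$.

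A *problem* specifies the value $\mu_{ij}\ge0$ of item $j$ to user $i$ and the value $\nu_{ij}\ge0$ of user $i$ to item $j$. Every user and every item has at least one positive value. The utilities are
$$u_i=\sum_j\mu_{ij}x_{ij},\qquad e_j=\sum_i\nu_{ij}x_{ij},$$
and $(u,e)$ is the *utility profile* of $P$.

**Item preferences.** The main model of [1] is the *exposure model* $\nu\equiv1$, and general $\nu$ is their model of two-sided preferences. To treat both together, we say that a problem has *selectivity at most $\Delta$* if
$$\nu_{ij}\le\frac{\Delta}{n}\sum_{i'}\nu_{i'j}\qquad\text{for all }i,j.$$
The exposure model has $\Delta=1$, while $\Delta=n$ imposes no restriction.

**Lorenz efficiency.** Let $L_k(u)$ be the sum of the $k$ smallest entries of $u$, and let $L(u)=(L_k(u))_k$ be the generalized Lorenz curve. Inequalities between vectors are coordinatewise. A ranking with profile $(u,e)$ is *Lorenz-efficient* [1] if no feasible $(u',e')$ has $L(u')\ge L(u)$ and $L(e')\ge L(e)$ with a strict inequality in some coordinate.

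### 2.2 Guarantees and the welfare function approach

Let $u_i^*$ be the *ideal utility* of user $i$, obtained by sorting the items by decreasing $\mu_{ij}$. Let $\bar e_j=\frac1m\sum_i\nu_{ij}$ be the utility of item $j$ under the uniformly random ranking.

**Definition 1.** A ranking has the *Lorenz guarantee* $(c,\gamma)$ if
$$L(u)\ge c\,L(u^*)\qquad\text{and}\qquad L(e)\ge\gamma\,L(\bar e).$$
It has the *individual guarantee* $(c,\gamma)$ if $u\ge c\,u^*$ and $e\ge\gamma\,\bar e$.

The individual guarantee implies the Lorenz guarantee. In the exposure model, $L(u^*)$ and $L(\bar e)$ are the highest feasible curves on their respective sides, so the Lorenz guarantee compares a ranking with all other rankings at once. Throughout, $0<\gamma<1$.

Mixing the two benchmark rankings gives an elementary point of reference.

**Proposition 1.** *Every problem has a Lorenz-efficient ranking with the Lorenz guarantee $(1-\gamma,\gamma)$. There is a problem in the exposure model where no ranking has the Lorenz guarantee $(c,\gamma)$ with $c>1-\gamma+\gamma K/m$.*

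The welfare functions of [1] are
$$W_\theta(u,e)=(1-\lambda)\sum_i\psi(u_i,\alpha_1)+\lambda\sum_j\psi(e_j,\alpha_2),$$
for $\theta=(\lambda,\alpha_1,\alpha_2)\in\Theta=(0,1)\times(-\infty,1)^2$. Here $\psi(x,\alpha)$ equals $x^\alpha$, $\log x$ or $-x^\alpha$ according to whether $\alpha$ is positive, zero or negative. In the logarithmic case, the weight $\lambda$ translates into an explicit guarantee.

**Theorem 1.** *Let $\alpha_1=\alpha_2=0$ and $\frac{\lambda}{1-\lambda}=\frac{\gamma n}{(1-\gamma)m}$, and put $\eta=1+\gamma\frac{K-1}{m}$. On every problem of selectivity at most $\Delta$, every maximizer of $W_\theta$ has the individual guarantee*
$$\left(\frac{1-\gamma}{1-\gamma+\min(\eta\Delta,\gamma n)},\ \frac\gamma\eta\right).$$

Note that $\eta=1$ for one slot, and $\eta\to1$ as $K/m\to0$. The user share is smaller than in Proposition 1. We show next that this gap is shared by all welfare functions in a broad class.

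## 3 Comparison to all other welfare functions

### 3.1 Objective functions

**Definition 2.** A *welfare ordering* is a complete and transitive relation $\succeq$ on $\mathbb R_+^n\times\mathbb R_+^m$ for which every nonempty compact set has a greatest element. It is *item-egalitarian* if $(u,e')\succeq(u,e)$ whenever $e'$ and $e$ have the same sum and $L(e')\ge L(e)$.

The ordering may depend on $n$, $m$, the slot weights, $\gamma$ and $\Delta$, but not on $\mu$ or $\nu$. A ranking is *optimal* if its profile is greatest among the feasible profiles. The ordering *provides* a guarantee on a class of problems if all optimal rankings of these problems have it.

Every upper semicontinuous function with values in $[-\infty,\infty)$ defines a welfare ordering. So does every finite lexicographic combination of such functions, which allows for tie-breaking and for leximin. Item-egalitarian examples include $W_\theta$, the equality-of-exposure penalty studied in [1], and the generalized Gini functions of [2] with fixed weights. Each of these remains an example when a common floor on exposure is added as a hard constraint. Objectives that use item qualities, or that divide by $u_i^*$, use information beyond the profile and are not covered.

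### 3.2 A lower bound for welfare orderings

Our examples are problems in which all users agree on which items are good. Fix an integer $t$ with $K\le t\le m-K$, and let $T=\{1,\dots,t\}$. A *two-tier problem* has
$$\mu_{ij}=a_i\big(q_i+\omega_i\mathbf 1[j\in T]\big),\qquad\nu_{ij}=\omega_i,\tag{1}$$
where $a_i>0$, $q_i\ge0$, $\omega_i>0$ and $\sum_i\omega_i=n$. Its selectivity is $\max_i\omega_i$, and it belongs to the exposure model when this maximum is $1$.

If the items outside $T$ receive their share $\gamma$, the total item utility left for $T$ is at most
$$B=n\Big(1-\gamma\big(1-\tfrac tm\big)\Big).\qquad\text{We also put}\quad Y=\frac{B}{n-1}.\tag{2}$$

**Theorem 2.** *Let $K\le t\le m-K$ and $1\le\delta\le n-B$. Let $\succeq$ be a welfare ordering, assumed item-egalitarian if $K>1$. For every*
$$c>\frac{Y}{Y+\delta},$$
*there is a two-tier problem with $t$ good items, selectivity $\delta$ and values $\mu_{ij}\in[0,1]$ on which some optimal ranking does not have the Lorenz guarantee $(c,\gamma)$.*

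For intuition, take a large market in the exposure model, with one slot, one good item and $\gamma=1/2$. Suppose that users value the good item at $1$ and the others at $0$. They can each receive utility about $1/2$. Now change the values of one user to $3/2$ and $1/2$. This user obtains utility $1/2$ without ever seeing the good item, and gains from it at the same rate as everybody else. An equalizing objective has no reason to help her, although she receives only a third of her ideal utility.

An arbitrary ordering could favor this particular user, so one example is not enough. The proof constructs a compact family of problems with the following property: *every profile that meets the guarantee in one problem of the family is also feasible in another problem of the family, where it violates the guarantee.* The ordering's greatest profile over the whole family then gives a contradiction.

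Theorems 1 and 2 match.

**Corollary 1.** *Let $c^*$ be the supremum of the $c$ for which some item-egalitarian welfare ordering provides the Lorenz guarantee $(c,\gamma)$ on all problems of selectivity at most $\Delta$. Fix $\varepsilon>0$. As $n\to\infty$ and $K/m\to0$,*
$$c^*=(1+o(1))\,\frac{1-\gamma}{1-\gamma+\min(\Delta,\gamma n)},$$
*uniformly over $1\le\Delta\le n$, $2/n\le\gamma\le1-\varepsilon$ and the slot weights. The best common value $c=\gamma$ is $\frac{3-\sqrt5}2+o(1)$ in the exposure model, and $(1+o(1))/\sqrt n$ for unrestricted item preferences. For $K=1$, the same holds over all welfare orderings.*

Compared with Proposition 1, the welfare function approach therefore costs users a factor $1-\gamma+\min(\Delta,\gamma n)$ in the worst case.

Corollary 1 uses few good items. Taking almost all items to be good gives a second consequence.

**Corollary 2.** *Let $K\le m/2$, $1\le\delta\le\gamma nK/m$ and $c>1/(1+\delta)$. For every welfare ordering, item-egalitarian if $K>1$, there is a problem of selectivity $\delta$ on which:*

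1. *the uniformly random ranking has the individual guarantee $(1-K/m,\,1)$;*
2. *some optimal ranking does not have the Lorenz guarantee $(c,\gamma)$.*

*For $\delta=1$, the problem belongs to the exposure model.*

With equal slot weights, the condition $\gamma nK/m\ge1$ says that each item is promised at least one impression in expectation. This promise already rules out every user share above $1/2$.

## 4 Tuned parameters and individual guarantees

**Choosing the parameters on the data.** In [1], the practitioner selects $\theta$, possibly after inspecting the resulting curves. Theorem 2 does not cover such a selection. For this family, however, a single problem defeats all parameters simultaneously.

**Proposition 2.** *Let $n\ge3$, $K\le t\le m-K$ and $1\le\delta\le(n-B)/2$, and put $Z=B/(n-2)$. For every $c>Z/(Z+\delta)$, there is a two-tier problem of selectivity $\delta$ on which no maximizer of any $W_\theta$, $\theta\in\Theta$, has the Lorenz guarantee $(c,\gamma)$.*

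Take $t=K$ and fixed $\gamma$, in the limit of Corollary 1. Tuning $\theta$ then gains nothing in the worst case in the exposure model. It gains at most a factor $2$ for unrestricted item preferences.

**Individual guarantees.** Proposition 1 reconciles Lorenz efficiency with the share $1-\gamma$ of the user *curve*. The corresponding statement for each user is false, whatever rule is used.

**Proposition 3.** *Let $K\le t\le m-K$ and $1\le\delta\le n-B$. There is a two-tier problem of selectivity $\delta$ on which every Lorenz-efficient ranking with $e\ge\gamma\bar e$ has $u_1=\frac{Y}{Y+\delta}\,u_1^*$.*

In the limit of Corollary 1, the individual guarantee of Theorem 1 is thus optimal among all Lorenz-efficient rules, including those that maximize no welfare ordering.

## 5 Related work

The closest works are [1] and [2], which establish Lorenz efficiency and describe the rankings that their objectives can reach. Neither bounds the distance to the best curves. Multiplicative comparison of Lorenz curves is known as approximate majorization [3]. A floor proportional to equal exposure appears in FairRec [4], and the uniform ranking is the item benchmark of Saito and Joachims [5].

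Wang and Joachims [6] show that optimizing one fairness criterion can drive another to zero. Greenwood et al. [7] and Seputis et al. [8] study user–item trade-offs with user utilities normalized by their best value, in the spirit of Kalai and Smorodinsky [9]. The linear trade-off in Proposition 1 is analogous to Example 1 of [7]. These works concern what is feasible, whereas we bound what a fixed objective selects. Singh et al. [10] study a different restriction, namely ranking by scores.

Theorem 1 uses the standard price analysis of Nash welfare. Saito and Joachims [5] show that item-side Nash welfare dominates the uniform ranking for one slot, and approximately so for several slots when items have near-duplicates. In matching markets, Nash bargaining gives factor-two guarantees for equal shares [11] and for envy [12], and [12] exhibits a factor-$n$ failure of justified envy-freeness in two-sided markets. Those results concern one objective. To our knowledge, the matching lower bound over welfare orderings is new.

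The idea of showing the same utility profile to an objective in two different problems goes back to Nash [13]. Moulin [14] characterized the Nash solution by independence of irrelevant alternatives together with a guaranteed share of each ideal utility. Related characterizations among welfarist rules are known for indivisible goods [15, 16], and Peters and Skowron [17] prove limits of welfarism in committee elections. In the characterizations [14–16], a welfare function meets the target guarantee. In our setting none does, and we determine the best guarantee that remains.

## 6 Conclusion

For large markets with short lists, we determined the best two-sided guarantee of fixed, item-egalitarian welfare orderings, and showed that the logarithmic function of [1] attains it. A better guarantee within this framework calls for information beyond the utility profile. Proposition 1 shows that the two benchmark curves suffice.

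The results have several limitations. They are worst-case statements and do not measure the loss on real data. The family behind Theorem 2 spreads ideal utilities over a range at least exponential in $n$, and we do not know the optimal Lorenz guarantee when this range is bounded. The explicit examples are milder: in the exposure model, the range is $O(n^2)$ in Proposition 2 for fixed $\gamma$ and a fixed gap to the threshold, and at most $2$ in Proposition 3. Finally, we do not treat reciprocal recommendation, or orderings that are not item-egalitarian when $K>1$.

## References

[1] V. Do, S. Corbett-Davies, J. Atif, N. Usunier. Two-sided fairness in rankings via Lorenz dominance. NeurIPS, 2021. arXiv:2110.15781.

[2] V. Do, N. Usunier. Optimizing generalized Gini indices for fairness in rankings. SIGIR, 2022. arXiv:2204.06521.

[3] A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.

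[4] G. K. Patro, A. Biswas, N. Ganguly, K. P. Gummadi, A. Chakraborty. FairRec: Two-sided fairness for personalized recommendations in two-sided platforms. WWW, 2020.

[5] Y. Saito, T. Joachims. Fair ranking as fair division: Impact-based individual fairness in ranking. KDD, 2022. arXiv:2206.07247.

[6] L. Wang, T. Joachims. User fairness, item fairness, and diversity for rankings in two-sided markets. arXiv:2010.01470.

[7] S. Greenwood, S. Chiniah, N. Garg. User-item fairness tradeoffs in recommendations. NeurIPS, 2024. arXiv:2412.04466.

[8] D. Seputis, A. Timans, R. Verma. Equity by design? On the trade-offs in fairness-driven recommendation in heterogeneous two-sided markets. arXiv:2602.10739.

[9] E. Kalai, M. Smorodinsky. Other solutions to Nash's bargaining problem. *Econometrica*, 1975.

[10] S. Singh, I. A. Kash, M. I. Ohannessian. Scoring is not enough: Addressing gaps in utility-fairness trade-offs for ranking. arXiv:2606.26369.

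[11] M. Hosseini, V. V. Vazirani. Nash-bargaining-based models for matching markets: One-sided and two-sided; Fisher and Arrow-Debreu. arXiv:2105.10704.

[12] T. Tröbst, V. V. Vazirani. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. arXiv:2402.08851.

[13] J. F. Nash. The bargaining problem. *Econometrica*, 1950.

[14] H. Moulin. Le choix social utilitariste. École Polytechnique discussion paper, 1983.

[15] S. M. Yuen, W. Suksompong. Extending the characterization of maximum Nash welfare. *Economics Letters*, 2023.

[16] K. F. Celine, W. Suksompong, N. Teh. Characterizing maximum Nash welfare: Envy-freeness and proportionality. arXiv:2610.36712.

[17] D. Peters, P. Skowron. Proportionality and the limits of welfarism. EC, 2020. arXiv:1911.11747.

## A Outline of the appendices

- Appendix B proves the positive results, Proposition 1 and Theorem 1.
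- Appendix C constructs the compact family of problems, and proves Theorem 2 and its corollaries.
- Appendix D gives the examples for Propositions 2 and 3.

## B Achievable guarantees

### B.1 Proof of Proposition 1

Use the user-optimal ranking with probability $1-\gamma$ and the uniform ranking with probability $\gamma$. This gives $u\ge(1-\gamma)u^*$ and $e\ge\gamma\bar e$. Hence the compact set $S$ of rankings with the Lorenz guarantee $(1-\gamma,\gamma)$ is nonempty.

Choose a maximizer of $\sum_kL_k(u)+\sum_kL_k(e)$ over $S$. A ranking that Lorenz-dominated it would lie in $S$ and have a larger objective. The maximizer is therefore Lorenz-efficient.

For the second statement, let all users value the same $K$ items at $1$ and the others at $0$. Then $L_n(u^*)=n$, and $L_n(u)$ is the total exposure of these $K$ items. The item guarantee gives every item exposure at least $\gamma n/m$, so $L_n(u)\le n-(m-K)\gamma n/m$. ∎

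### B.2 Proof of Theorem 1

Put $\kappa=\frac{\gamma n}{(1-\gamma)m}$. The objective is proportional to $\sum_i\log u_i+\kappa\sum_j\log e_j$. It is finite at the uniform ranking, so all utilities are positive at a maximizer. At this maximizer, define
$$p_{ij}=\frac{\kappa\nu_{ij}}{e_j},\qquad g_{ij}=\frac{\mu_{ij}}{u_i}+p_{ij},\qquad\pi_i=\sum_jp_{ij}x_{ij}.$$
These quantities satisfy
$$\sum_jg_{ij}x_{ij}=1+\pi_i,\qquad\sum_ip_{ij}x_{ij}=\kappa,\qquad\sum_i\pi_i=\kappa m.\tag{3}$$

The number $g_{ij}$ is the derivative of the objective with respect to $x_{ij}$. By first-order optimality, every permutation $\sigma$ that user $i$ receives with positive probability maximizes $\sum_kg_{ik}v_{\sigma(k)}$, and the maximum equals $1+\pi_i$. Exchanging two items shows that $v_{\sigma(k)}>v_{\sigma(j)}$ implies $g_{ik}\ge g_{ij}$.

**Items.** Fix $i$, $j$ and such a permutation $\sigma$. If $k=j$ or $v_{\sigma(k)}>v_{\sigma(j)}$, then $p_{ij}\le g_{ik}$. The remaining items have total weight at most $(K-1)v_{\sigma(j)}$. Indeed, their weights are all zero if $v_{\sigma(j)}=0$, and otherwise $j$ occupies one of the $K$ slots. Since the weights sum to $1$,
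$$p_{ij}=\sum_kv_{\sigma(k)}\,p_{ij}\le1+\pi_i+(K-1)\,v_{\sigma(j)}\,p_{ij}.$$
Averaging over $\sigma$, summing over $i$ and using (3) gives
$$\sum_ip_{ij}\le n+\kappa m+(K-1)\kappa=\frac{\eta n}{1-\gamma}.\tag{4}$$
The left side equals $\kappa m\,\bar e_j/e_j=\frac{\gamma n}{1-\gamma}\,\bar e_j/e_j$. Hence $e_j\ge(\gamma/\eta)\,\bar e_j$.

**Users.** At the favorite permutation of user $i$, the sum $\sum_kg_{ik}v_{\sigma(k)}$ is at least $u_i^*/u_i$. Hence $u_i^*/u_i\le1+\pi_i$. By (3), $\pi_i\le\kappa m=\gamma n/(1-\gamma)$. By the selectivity assumption and (4), we also have
$$\pi_i\le\max_jp_{ij}\le\frac\Delta n\max_j\sum_{i'}p_{i'j}\le\frac{\eta\Delta}{1-\gamma}.$$
Therefore $u_i^*/u_i\le1+\min(\eta\Delta,\gamma n)/(1-\gamma)$. ∎

## C The lower bound

### C.1 Two-tier problems

For a ranking in the problem (1), define
$$y_i=\omega_i\sum_{j\in T}x_{ij}\in[0,\omega_i].$$
Since $t\ge K$, a whole list can be filled from $T$. Thus
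$$u_i=a_i(q_i+y_i),\qquad u_i^*=a_i(q_i+\omega_i),$$
and on the item side
$$\bar e_j=\frac nm,\qquad\sum_je_j=n,\qquad\sum_{j\in T}e_j=\sum_iy_i.$$
The item half of the Lorenz guarantee gives $\min_je_j\ge\gamma n/m$, and therefore
$$\sum_iy_i\le B.\tag{5}$$

Let $\hat e$ be obtained from $e$ by averaging within $T$ and within its complement. It is an average of permutations of $e$, and each $L_k$ is concave and symmetric. Hence $L(\hat e)\ge L(e)$.

**Lemma 1.** *Consider a two-tier problem. Let $e\in\mathbb R_+^m$ have sum $n$, and let $y_i\in[0,\omega_i]$ satisfy $\sum_iy_i=\sum_{j\in T}e_j$. Then some ranking has these values $y_i$ and item utilities $\hat e$. If $K=1$, some ranking has these values $y_i$ and item utilities $e$.*

*Proof.* With probability $y_i/\omega_i$, fill all slots of user $i$ from $T$. Otherwise, fill them from the complement. This is possible because $K\le t\le m-K$. The two tiers receive total utilities $\sum_iy_i$ and $n-\sum_iy_i$, which are their totals under $e$.

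Drawing the list uniformly within the chosen tier gives $\hat e$. For $K=1$, drawing item $j$ within its tier with probability proportional to $e_j$ gives $e$. A tier of total utility zero is never chosen. ∎

### C.2 A compact family of problems

Fix $c_0\in(0,1)$ and put $\bar\omega=(n-\delta)/(n-1)$. The assumption $1\le\delta\le n-B$ gives
$$0<Y\le\bar\omega\le1\le\delta.$$

Consider triples $(a,q,\omega)$ with $a>0$ and $q\ge0$, where one coordinate of $\omega$ equals $\delta$ and the others equal $\bar\omega$. For such a triple, put $z_i=Y\log a_i+q_i$. Let $\mathcal F$ be the set of triples that satisfy:

- **(F1)** $\sum_iz_i=0$;
- **(F2)** $z_i+\omega_i\le n/c_0+\delta$ for every $i$;
- **(F3)** $q_i+\omega_i\le Y+\delta$ for every $i$.

The set $\mathcal F$ is nonempty, since $a\equiv1$ and $q\equiv0$ are allowed. It is also compact. Indeed, the conditions are closed, (F1) and (F2) bound $z$, (F3) bounds $q$, and $a$ is a continuous function of $(z,q)$.

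The next lemma is the main step. It changes the problem, while keeping every user's utility, so that one user sees no good item.

**Lemma 2.** *Let $(a,q,\omega)\in\mathcal F$. Let $y_i\in[0,\omega_i]$ satisfy $\sum_iy_i\le B$ and $q_i+y_i\ge c_0(q_i+\omega_i)$ for all $i$. Then there are $(a',q',\omega')\in\mathcal F$, values $y_i'\in[0,\omega_i']$ and a user $\ell$ such that:*

1. *$\sum_iy_i'=\sum_iy_i$, and $a_i'(q_i'+y_i')=a_i(q_i+y_i)$ for every $i$;*
2. *$y'_\ell=0$, $\omega'_\ell=\delta$ and $q'_\ell\le Y$.*

*Proof.* Put $w_i=q_i+y_i$ and $s_i=a_iw_i$. Since $\omega_i\ge Y$, we have $w_i\ge c_0Y$. Let
$$f(w)=w-Y\log w\qquad(w>0).$$
On $(0,Y]$, this function decreases from $+\infty$ to its global minimum $f(Y)$. By substitution,
$$z_i=Y\log s_i+f(w_i)-y_i.\tag{6}$$

**Step 1: choosing $\ell$, $\omega'$ and $y'$.** By (F1), some user $\ell$ has $z_\ell\le0$. Set $\omega'_\ell=\delta$ and $y'_\ell=0$. For $i\ne\ell$, set $\omega_i'=\bar\omega$, so that $\omega_i'\le\omega_i$, and define the interval
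$$J_i=\begin{cases}[y_i,\,Y]&\text{if }y_i<Y,\\ \{\min(y_i,\bar\omega)\}&\text{if }y_i\ge Y.\end{cases}$$
Each $J_i$ lies in $[0,\bar\omega]$. The left endpoints sum to at most $\sum_iy_i$. The right endpoints sum to at least $(n-1)Y=B\ge\sum_iy_i$. We can therefore choose $y_i'\in J_i$ with $\sum_{i\ne\ell}y_i'=\sum_iy_i$.

**Step 2: choosing $a'$ and $q'$.** For $i\ne\ell$, put
$$w_i'=\max(w_i,y_i'),\qquad D_i=f(w_i)-f(w_i').$$
If $w_i'=w_i$, then $D_i=0$. Otherwise $y_i'>w_i\ge y_i$, which forces $y_i'\le Y$. In that case $c_0Y\le w_i<w_i'=y_i'\le Y$. On $[c_0Y,Y]$ we have $0\le-f'\le1/c_0-1$. In both cases,
$$0\le D_i\le(1/c_0-1)\,y_i'.\tag{7}$$

Since $f(w_\ell)+\sum_{i\ne\ell}D_i\ge f(Y)$, there is $w'_\ell\in(0,Y]$ with
$$f(w_\ell')=f(w_\ell)+\sum_{i\ne\ell}D_i.\tag{8}$$
For every $i$, set $a_i'=s_i/w_i'>0$ and $q_i'=w_i'-y_i'\ge0$. Conclusions 1 and 2 now hold. Identity (6) also holds for the primed variables, with the same $s_i$.

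**Step 3: membership in $\mathcal F$.** By (8), $\sum_if(w_i')=\sum_if(w_i)$. Together with $\sum_iy_i'=\sum_iy_i$ and (6), this gives (F1). We check (F2) and (F3) in three cases.

- Suppose $i\ne\ell$ and $y_i'\ge y_i$. Then $q_i'=\max(w_i-y_i',0)\le q_i$ and $z_i'=z_i-D_i-(y_i'-y_i)\le z_i$. Since $\omega_i'\le\omega_i$, both conditions are preserved.

- Suppose $i\ne\ell$ and $y_i'<y_i$. Then $y_i'=\bar\omega=\omega_i'$ and $w_i'=w_i$. Hence
$$z_i'-z_i=q_i'-q_i=y_i-\omega_i'\le\omega_i-\omega_i',$$
and both conditions are preserved.

- For $i=\ell$, the bound $q'_\ell\le Y$ gives (F3). By (6), (7) and (8),
$$z'_\ell=z_\ell+\sum_{i\ne\ell}D_i+y_\ell\le0+(1/c_0-1)B+B\le n/c_0,$$
which gives (F2). ∎

### C.3 Proof of Theorem 2

No ranking has a user share above $1$, so we may assume $c\le1$. Choose $c_0$ with
$$\frac Y{Y+\delta}<c_0<c,$$
and let $\mathcal F$ be the corresponding family.

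**From curves to individual users.** By compactness, there are $0<h\le H$ such that $h\le a_i(q_i+\omega_i)\le H$ for all $i$, throughout $\mathcal F$. Choose $0<r_1<\dots<r_n$ with
$$H\sum_{k<i}r_k\le(c-c_0)\,h\,r_i\qquad\text{for all }i,$$
and rescale them so that $r_n=1/H$. To each $(a,q,\omega)\in\mathcal F$, associate the two-tier problem $\Pi(a,q,\omega)$ given by (1) with $r_ia_i$ in place of $a_i$.

This problem has selectivity $\delta$ and values $\mu_{ij}\in[0,1]$. It satisfies $\sum_{k<i}u_k^*\le(c-c_0)u_i^*$, so in particular $u_1^*<\dots<u_n^*$. If one of its rankings has the Lorenz guarantee $(c,\gamma)$, then
$$c\,u_i^*\le c\,L_i(u^*)\le L_i(u)\le\sum_{k\le i}u_k\le u_i+(c-c_0)u_i^*.$$
The Lorenz guarantee therefore implies
$$u_i\ge c_0\,u_i^*\qquad\text{for every }i.\tag{9}$$

**The greatest profile.** Suppose, for a contradiction, that all optimal rankings of all these problems have the Lorenz guarantee $(c,\gamma)$. Let $\mathcal U$ be the union of their sets of feasible profiles. It is a continuous image of the product of $\mathcal F$ and the compact set of rankings, so it is compact. Let $(u,e)$ be a greatest element of $\mathcal U$, and let $\Pi(a,q,\omega)$ be a problem in which it is feasible.

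If $K>1$, Lemma 1 shows that $(u,\hat e)$ is feasible in the same problem. It is also greatest, because the ordering is item-egalitarian. We may thus assume $e=\hat e$ when $K>1$.

Being greatest in $\mathcal U$, the profile $(u,e)$ is optimal in every problem of the family in which it is feasible. In particular, it has the guarantee in $\Pi(a,q,\omega)$. By (5) and (9), the corresponding values $y_i$ satisfy the assumptions of Lemma 2.

Let $(a',q',\omega')$, $y'$ and $\ell$ be given by that lemma. By its first conclusion and Lemma 1, the same profile $(u,e)$ is feasible in $\Pi(a',q',\omega')$. It is therefore optimal there, and must satisfy (9) there. But in this problem, the share of her ideal utility that user $\ell$ receives is
$$\frac{q'_\ell}{q'_\ell+\delta}\le\frac Y{Y+\delta}<c_0.$$
This is a contradiction. ∎

### C.4 Proofs of the corollaries

*Proof of Corollary 1.* For the upper bound on $c^*$, apply Theorem 2 with
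$$t=K,\qquad\delta=\min\big(\Delta,\ \gamma n(1-K/m)\big).$$
Its assumptions hold once $K/m\le1/2$, because $\gamma n\ge2$. Uniformly in the stated range,
$$Y=\frac n{n-1}\Big(1-\gamma+\frac{\gamma K}m\Big)=(1+o(1))(1-\gamma),\qquad\delta=(1+o(1))\min(\Delta,\gamma n).$$

For the lower bound, the logarithmic welfare function is an item-egalitarian welfare ordering. Apply Theorem 1 with $\gamma$ replaced by
$$\gamma'=\frac{\gamma}{1-\gamma(K-1)/m},$$
which is less than $1$ when $K/m$ is small. The resulting item share is exactly $\gamma$. Moreover $\gamma'/\gamma$, $(1-\gamma')/(1-\gamma)$ and $\eta$ all tend to $1$ uniformly. This proves the formula for $c^*$. For $\Delta=1$, the problems used in the upper bound have $\nu\equiv1$, so the formula also holds for the exposure model.

It remains to compute the common values. A guarantee implies all smaller ones. In the exposure model, $(1-\gamma)/(2-\gamma)-\gamma$ is strictly decreasing and vanishes at $(3-\sqrt5)/2$. For $\Delta=n$ and $\gamma=\beta/\sqrt n$ with $\beta>0$ fixed, the formula gives $c^*=(1+o(1))/(\beta\sqrt n)$. This eventually exceeds $\gamma$ if $\beta<1$, and is eventually below $\gamma$ if $\beta>1$. ∎

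*Proof of Corollary 2.* Apply Theorem 2 with $t=m-K$, so that $n-B=\gamma nK/m$. Since $Y\le1$, we have $Y/(Y+\delta)\le1/(1+\delta)<c$, which gives the second statement. In the resulting two-tier problem, the uniform ranking has $e=\bar e$ and $y_i=\omega_it/m$. Hence $u_i\ge(1-K/m)u_i^*$ for every $i$. ∎

## D The explicit examples

### D.1 Proof of Proposition 2

Choose $A$ with
$$A\ge1+\delta/Z\qquad\text{and}\qquad A\big(c(Z+\delta)-Z\big)>n.$$
Define a two-tier problem by
$$(a_i,q_i,\omega_i)=\begin{cases}(1/A,\ Z,\ \delta)&\text{if }i=1,\\ (A,\ Z,\ \delta)&\text{if }i=2,\\ \big(1,\ 0,\ \frac{n-2\delta}{n-2}\big)&\text{if }i\ge3.\end{cases}$$
The assumptions on $\delta$ give $Z\le\omega_i\le1$ for $i\ge3$.

Suppose that a maximizer of some $W_\theta$ has the Lorenz guarantee $(c,\gamma)$. Write $\alpha=\alpha_1$. Let $\ell=1$ if $\alpha\ge0$ and $\ell=2$ if $\alpha<0$, so that $a_\ell^\alpha\le1$.

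We first show that $y_\ell=0$. Otherwise, (5) gives a user $i\ge3$ with $y_i<Z\le\omega_i$. By Lemma 1, we can move a small amount from $y_\ell$ to $y_i$ while replacing $e$ by $\hat e$. The item term of $W_\theta$ does not decrease, by concavity. The right derivative of the user term along this transfer is a positive multiple of
$$y_i^{\alpha-1}-a_\ell^\alpha(Z+y_\ell)^{\alpha-1}.$$
This is positive, and possibly infinite, because $\alpha<1$ and $y_i<Z+y_\ell$. The maximum of $W_\theta$ is finite, since the uniform ranking has positive utilities. The transfer therefore contradicts optimality.

If $\ell=1$, note that $u_1^*=(Z+\delta)/A\le Z$ is the smallest ideal utility. Hence
$$L_1(u)\le u_1=\frac{Z}{Z+\delta}\,L_1(u^*)<c\,L_1(u^*).$$
If $\ell=2$, every other user has utility at most $1$. Hence
$$L_n(u)\le AZ+n<c\,A(Z+\delta)\le c\,L_n(u^*).$$
Both cases contradict the guarantee. ∎

### D.2 Proof of Proposition 3

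Take
$$a\equiv1,\qquad q=(Y,0,\dots,0),\qquad\omega=(\delta,\bar\omega,\dots,\bar\omega),$$
where $\bar\omega=(n-\delta)/(n-1)\ge Y$. Consider a Lorenz-efficient ranking with $e\ge\gamma\bar e$, and suppose that $y_1>0$. By (5), some user $i\ne1$ has $y_i<Y\le\omega_i$. Hence $u_i<Y<u_1$.

By Lemma 1, we can move a small amount from $y_1$ to $y_i$ while replacing $e$ by $\hat e$. This transfers utility from a better-off user to a worse-off user and preserves the total. No point of the user curve falls, and at least one rises. Since $L(\hat e)\ge L(e)$, this contradicts Lorenz efficiency.

Therefore $y_1=0$, so $u_1=Y$, while $u_1^*=Y+\delta$. ∎
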